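# Real-Time Load Scheduling with Commitment on Arrival: The Trade-off Between Grid Capacity and Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a site with a grid connection, a renewable generator and an ideal, initially full battery, where every deferrable load must be given its service time on arrival. Loads and renewable generation are arbitrary, except that a planner with full foresight could serve them with grid limit $E^\circ$ and battery capacity $B^\circ$. We determine the grid limit $E_{\max}$ and capacity $B_{\max}$ that a real-time controller needs. Let $C$ be the sum of $E^\circ$ and the renewable rating, which the controller knows. For divisible loads, answered one at a time over $T_o=2^K$ slots, the necessary and sufficient condition is
$$B_{\max}\ \ge\ B^\circ+\max_{0\le k\le K}2^{-k}T_o\big(E^\circ+kC/2-E_{\max}\big).$$
One explicit scheduler attains this whole region. It observes neither the battery nor the renewable output, so scheduling and storage control separate without loss. We then treat non-interruptible tasks of intensity at most $C$, duration at most $\lambda$ and window length at most $H\le T_o$. For $0\le B_{\max}-B^\circ\le CH$ and $\beta=\max\{1,(B_{\max}-B^\circ)/C\}$, the least grid limit is $\frac C2\log_2(H/\beta)$, up to an error of order $C\big(1+\sqrt{\log(H/\beta)}+\log^+(\lambda/\beta)\big)$.

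## I. Introduction

Deferrable loads and batteries both allow a site to operate behind a smaller grid connection. A user who offers to defer a load often wants to know at once when it will run. Li and Dong [1] built this requirement into their model of joint storage management and load scheduling. Each task has an intensity, a duration and a maximum delay, its delay is fixed on arrival, and the inputs may follow arbitrary dynamics. Their algorithm schedules first and controls the battery second.

Their model also has a hard limit on the energy bought per slot. Its scheduling rule does not involve this limit, and its analysis concerns cost. Two basic questions therefore remain. How large must the grid connection and the battery be for a real-time controller to keep all of its commitments? Is anything lost by separating scheduling from storage control? The difficulty is that a commitment cannot be moved when later tasks crowd into the same slots, and this can happen at every time scale.

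Peak minimization is better understood when decisions can be postponed. For divisible loads the optimal competitive ratio is $e$ [2]. For non-interruptible tasks it is logarithmic in the ratio of the longest to the shortest duration [3], [4]. These works have neither a battery nor a commitment requirement. Online peak shaving with a battery is studied in [5], [6] for inflexible loads, and competitive cost guarantees for storage with flexible demand are given in [7]. The batteries that deferrable loads can emulate are studied in [8], again with revisable schedules.

Commitment on arrival is closest to online load balancing, with slots playing the role of machines. When a job may be restricted to an arbitrary subset of $n$ machines, the optimal randomized ratio is about $\ln n$ [9]. The fractional ratio drops to $e$ when the subsets are prefixes of a line, but stays logarithmic for general intervals [10]. The halving adversary of these works gives $1+\frac12\log_2n$ on intervals. Water-filling and the average-rate rule [11] can both be forced to $\ln n$. To our knowledge, no algorithm matching the halving bound was known, even without storage.

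In this paper, we give such an algorithm and use it to answer both questions. Our results are as follows.

1. For divisible loads and $T_o=2^K$, we find the exact region of grid limits, battery capacities and discharge limits under which every commitment can be kept (Theorem 1).
2. A single scheduler attains every point of this region without observing the battery or the renewable output.
3. For non-interruptible tasks of intensity at most $C$, we find the least grid limit over any horizon. Its leading constant is sharp when $H/\beta\to\infty$ and $\log^+(\lambda/\beta)=o(\log(H/\beta))$ (Theorem 2). For deterministic schedulers, some restriction on durations is necessary for that constant.

The gain over the standard rules is unbounded in terms of storage. Without renewables and with $B^\circ=0$, their battery requirement decays no faster than about $e^{-E_{\max}/C}$, while the optimum decays as $4^{-E_{\max}/C}$.

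Our lower bounds adapt the adversaries of [9], [10] and [3]. The main new ingredient is the matching scheduler and its analysis. To handle indivisible tasks, we combine it with two standard tools, pessimistic estimators [12] and shelf packing [13].

Section II gives the model and Section III the problem. Section IV presents the algorithms and Section V their performance. Section VI gives examples, and Section VII concludes.

*Notations:* We write $\log=\log_2$ and $\log^+z=\max\{0,\log z\}$, and define $\ln^+$ likewise. Slot $t$ is identified with $[t,t+1)$. An *interval* is a set of consecutive slots, unless it is called a real interval, and $|\cdot|$ denotes length. For a sequence $X_t$, we put $X(J)=\sum_{t\in J}X_t$. All constants in $O(\cdot)$ are absolute.

## II. System Model

The system operates in slots $t\in\{0,\dots,T_o-1\}$.

### A. Load Scheduling

Task $j$ arrives at the beginning of slot $r_j$. It has intensity $\rho_j>0$, integer duration $\lambda_j\ge1$ and integer maximum delay $d_j^{\max}\ge0$. Its energy and its window are
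$$W_j=\rho_j\lambda_j,\qquad I_j=[r_j,\ r_j+d_j^{\max}+\lambda_j)\subseteq[0,T_o).$$
Windows have length at most $H$, where $H\le T_o$. Unlike [1], we allow any finite number of tasks to arrive in a slot. We consider two kinds of load.

* *Divisible loads.* Here $\lambda_j=1$, and $W_j$ may be split over the slots of $I_j$ in any proportions.
* *Non-interruptible tasks.* Task $j$ draws $\rho_j$ in each of $\lambda_j$ consecutive slots of $I_j$, as in [1]. Durations are at most an integer $\lambda\le H$.

A *committed scheduler* fixes the split or the start time of each task irrevocably, before it sees the next task. Let $L_t$ be the total load placed in slot $t$.

### B. Energy Sources and Storage

In each slot, at most $E_{\max}$ can be bought from the grid. The renewable generator supplies an arbitrary amount $S_t\in[0,S_{\max}]$, which may be curtailed. The value $S_t$ is revealed after the commitments of slot $t$ and before the storage decision.

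The battery is lossless and has no charging limit. Its level $B_t$ lies in $[0,B_{\max}]$, with $B_0=B_{\max}$. It discharges at most $D_{\max}$ per slot, where $D_{\max}=\infty$ unless stated otherwise.

For lower bounds we also consider better informed schedulers. A scheduler with *$\tau$-slot look-ahead* knows all tasks and renewable values of slots $t,\dots,t+\tau-1$ when it commits in slot $t$. The default is $\tau=0$.

### C. Supply and Demand Balance

A load sequence is *served* if $L_t$ can be supplied in every slot.

**Lemma 1.** A load sequence is served if and only if $L_t-S_t-E_{\max}\le D_{\max}$ for all $t$, and
$$L(J)-S(J)\le E_{\max}|J|+B_{\max}\quad\text{for every interval }J.\tag{1}$$
In that case it is served by the real-time rule
$$B_{t+1}=\min\{B_{\max},\ B_t+E_{\max}+S_t-L_t\}.\tag{2}$$

*Proof:* This is the leaky-bucket argument [14]. Necessity is conservation of energy. Under (2), $B_{\max}-B_{t+1}$ is the maximum of $0$ and of $L(J)-S(J)-E_{\max}|J|$ over intervals $J$ ending with slot $t$. Thus (1) gives $B_{t+1}\ge0$. The discharge in slot $t$ is $(L_t-S_t-E_{\max})^+$. ∎

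## III. Joint Storage Sizing and Load Scheduling: Problem Formulation

Fix a reference system $(E^\circ,B^\circ)$. An input, consisting of the tasks and $\{S_t\}$, is *admissible* if some schedule chosen with full foresight is served with grid limit $E^\circ$, capacity $B^\circ$ and no discharge limit. We make no other assumption on its dynamics. Put
$$C=E^\circ+S_{\max}>0.$$

**P1:** Find all $(E_{\max},B_{\max},D_{\max})$ for which some committed scheduler serves every admissible input.

A randomized scheduler must succeed with probability one on each such input.

Our algorithms use admissibility only through one consequence. Let $W[U]=\sum_{j:I_j\subseteq U}W_j$. Applying (1) to the reference system gives
$$W[U]\le E^\circ|U|+S(U)+B^\circ\le C|U|+B^\circ\quad\text{for every interval }U.\tag{3}$$

For divisible loads, the whole difficulty of **P1** comes from commitment.

**Proposition 1.** If divisible loads may be served without commitment, a real-time controller serves every admissible input with $(E_{\max},B_{\max})=(E^\circ,B^\circ)$.

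*Proof:* See Appendix A.

## IV. Joint Storage Sizing and Load Scheduling: Real-Time Algorithm

By Lemma 1, the scheduler must keep $L(J)$ small on intervals of every length. In this section we measure energy in units of $C$, so that $C=1$.

### A. Virtual Layers

We build the load out of layers of height $1/2$. The scheduler keeps sets
$$[0,T_o)=F_0\supseteq F_1\supseteq F_2\supseteq\cdots,$$
each a finite union of half-open real intervals. The set $F_k$ is the filled part of layer $k$, and
$$L_t=\tfrac12\sum_{k\ge1}\big|F_k\cap[t,t+1)\big|.\tag{4}$$

> **Algorithm 1: Two-ended layer filling (divisible loads)**
>
> Initially $F_k=\emptyset$ for all $k\ge1$. When task $j$ arrives, set $w=W_j$ and repeat the following steps until $w=0$.
>
> 1. Let $k$ be the largest index with $I_j\subseteq F_k$. Put $G=I_j\setminus F_{k+1}$ and $\mu=\min\{w,|G|/2\}$.
> 2. Add to $F_{k+1}$ the leftmost part of $G$ of length $\mu$ and the rightmost part of $G$ of length $\mu$.
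> 3. Assign the resulting increase in (4) to task $j$, and reduce $w$ by $\mu$.
>
> Control the battery by (2).

We call one pass through these steps a *piece* of level $k$, size $\mu$ and window $I_j$. It places energy $\mu$. The loop ends, because every piece but the last fills a layer over $I_j$, and an empty layer absorbs $|I_j|/2$.

### B. Non-Interruptible Tasks

We use the following standard rounding rule.

**Lemma 2.** Fix $\eta,\epsilon>0$. Items arrive one at a time, each with finitely many options $v\in[0,\eta]^N$ and a probability distribution over them. Let $X$ be the sum of the chosen options and $\bar X$ the sum of the means. For each item, choose the option that minimizes the updated value of
$$\sum_{i=1}^N(1+\epsilon)^{(X_i-(1+\epsilon)\bar X_i)/\eta}.$$
Then every nonempty set $A$ of coordinates satisfies
$$X(A)\le(1+\epsilon)\bar X(A)+\eta|A|\,\frac{\ln(N/|A|)}{\ln(1+\epsilon)}.\tag{5}$$

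*Proof:* For a random option $v$ with mean $\bar v$, convexity and $\epsilon\le(1+\epsilon)\ln(1+\epsilon)$ give
$$\mathbb E(1+\epsilon)^{v_i/\eta}\le1+\epsilon\bar v_i/\eta\le(1+\epsilon)^{(1+\epsilon)\bar v_i/\eta}.$$
Hence some option does not increase the sum, and the sum never exceeds $N$. Jensen's inequality over $A$ gives (5). ∎

Assume $\rho_j\le1$ for all $j$, and set
$$M=\lceil\log(H/\lambda)\rceil+2,\qquad \ell=\lambda M^2,\qquad\theta=1+M^{-1/2}.\tag{6}$$
A *block* is an interval $[i\ell,(i+1)\ell)$ contained in the horizon.

> **Algorithm 2: Committed scheduling of non-interruptible tasks**
>
> *S1) Screening.* Let $W^{\rm r}[U]$ be the part of $W[U]$ due to regular tasks. Declare the arriving task *regular* if, with it included, every interval $U$ satisfies
> $$W^{\rm r}[U]\le|U|+2\min\{\lambda,|U|\}.\tag{7}$$
> Otherwise declare it *excess* and start it at once. A regular task is *wide* if its window contains a block, and *narrow* otherwise.
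>
> *S2) Block of a wide task.* Run Algorithm 1 on the wide tasks, with blocks in place of slots. Task $j$ has energy $W_j/\ell$, and its window consists of the blocks inside $I_j$. The resulting split is a distribution over blocks. Select one block by Lemma 2 with $\eta=M^{-2}$ and $\epsilon=1/M$, where an option puts $W_j/\ell$ on its block. Use a separate copy of the rule for each value $i$ of $\lfloor r_j/H\rfloor$, with the blocks inside $[iH,(i+2)H)$ as coordinates.
>
> *S3) Start time of a wide task.* A task has class $i\ge0$ if $\theta^{-i-1}<\rho_j\le\theta^{-i}$. In each block, place the tasks of one class end to end in a row, beginning at the first slot. When a task does not fit in the block, close that row and begin a new one at the first slot.
>
> *S4) Start time of a narrow task.* Take the uniform distribution over its start times. Select one by Lemma 2 with $\eta=\epsilon=1$, where the options are the load profiles of the task. Use a separate copy for each value $i$ of $\lfloor r_j/\ell\rfloor$, with the slots of $[i\ell,(i+3)\ell)$ as coordinates.
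>
> Control the battery by (2).

A narrow window is shorter than $2\ell$, so S4 is well defined. Every step starts and finishes the task inside its window.

### C. Discussions

1) Neither scheduler uses $E_{\max}$, $B_{\max}$, $B^\circ$, the battery level or the renewable output. Algorithm 1 needs only $C$. Algorithm 2 also needs $H$ and $\lambda$.

2) The two design choices in Algorithm 1 balance each other. Consider a maximal filled stretch of one layer. A piece whose window lies inside the stretch fills length $2\mu$ of it, but also takes $\mu$ of the planner's capacity there. A piece whose window extends beyond the stretch fills at most $\mu$ of it, because one of its two parts lands outside. In both cases, an adversary spends energy $\mu$ to gain at most $\mu$ of room on the next layer. Its remaining budget therefore halves with each layer.

## V. Performance Analysis

We return to the original energy units.

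### A. Divisible Loads

**Proposition 2.** Run Algorithm 1 on an admissible input. For every interval $J$ and every integer $k\ge0$,
$$L(J)-S(J)\le B^\circ+\Big(\frac{kC}2-S_{\max}\Big)|J|+2^{-k}CT_o.\tag{8}$$
For $k\ge2$, the same bound holds with $T_o$ replaced by $8H$.

*Proof:* See Appendix B.

**Proposition 3.** Let $x\ge1$ and $k,\tau\ge0$ be integers with $2^k(x+\tau)\le H$. Suppose a committed scheduler with $\tau$-slot look-ahead, possibly randomized, serves every admissible input of divisible loads. Then
$$B_{\max}-B^\circ+Q\ \ge\ x\big(E^\circ+kC/2-E_{\max}\big),\tag{9}$$
where $Q=0$ if $\tau=0$, and $Q=(\tau+1)E_{\max}+B_{\max}-B^\circ$ otherwise. If $\tau=0$ and $x=1$, then (9) also holds with $D_{\max}$ in place of $B_{\max}$. The same statements hold for non-interruptible tasks of duration $1$ and intensity at most $C$.

*Proof:* See Appendix C.

These two bounds meet.

**Theorem 1.** Consider divisible loads with $H=T_o=2^K$ and $K\ge1$. Define
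$$b_k=B^\circ+2^{-k}T_o\big(E^\circ+kC/2-E_{\max}\big),\qquad 0\le k\le K.$$
Some committed scheduler, deterministic or randomized, serves every admissible input if and only if
$$B_{\max}\ge\max_{0\le k\le K}b_k\qquad\text{and}\qquad D_{\max}\ge b_K.\tag{10}$$
Whenever (10) holds, Algorithm 1 does so.

*Proof:* Put $x_k=2^{-k}T_o$. Necessity is Proposition 3 with $\tau=0$ and $x=x_k$.

For sufficiency, take an interval $J$ and choose $k<K$ with $x_{k+1}\le|J|\le x_k$. Applying (8) with index $k+1$ gives
$$L(J)-S(J)-E_{\max}|J|\le B^\circ+\Big(\frac{(k+1)C}2-S_{\max}-E_{\max}\Big)|J|+Cx_{k+1}.$$
The right side is affine in $|J|$. It equals $b_{k+1}$ at $x_{k+1}$ and $b_k$ at $x_k$. It is therefore at most $B_{\max}$, and for $|J|=1$ it equals $b_K\le D_{\max}$. Lemma 1 completes the proof. ∎

*Remark:* The renewable rating enters the penalty $kC/2$ with the same weight as the reference grid limit. A planner can move loads to the slots in which generation occurs, whereas a committed scheduler can be caught with its loads in a lull.

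*Remark:* Without storage or renewables, (10) reads $E_{\max}\ge(1+\frac12\log T_o)E^\circ$. The proof of Proposition 2 does not use the order of the windows. Hence $1+\frac12\log n$ is the exact competitive ratio of fractional online load balancing on $n=2^K$ machines with interval restrictions and known optimal load.

*Remark:* The horizon plays little role once windows are bounded. Let $E_{\max}=E^\circ+iC/2$ for an integer $i\ge0$ such that $2^{i+1}$ divides $H$. Apply Proposition 2 with $k=i+2$, and Proposition 3 with $k=i+1$ and $x=2^{-i-1}H$. For every $T_o\ge H$, the least value of $B_{\max}-B^\circ$ then lies between $2^{-i-2}CH$ and $2^{1-i}CH$.

### B. Non-Interruptible Tasks

Let $M$ be as in (6), and define
$$\psi(x)=\sqrt{\log^+(H/x)}+\log^+(\lambda/x).$$

**Proposition 4.** There is an absolute constant $c$ with the following property. Run Algorithm 2 on an admissible input with all $\rho_j\le C$. Then every interval $J$ of length $x$ satisfies
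$$L(J)\le B^\circ+Cx\Big[\tfrac12\log^+(H/x)+c+c\,\psi(x)\mathbf 1\{x<\lambda M^3\}\Big].\tag{11}$$

*Proof:* See Appendix D.

**Theorem 2.** Consider non-interruptible tasks of intensity at most $C$, duration at most $\lambda$ and window length at most $H$, where $1\le\lambda\le H\le T_o$. Let $0\le B_{\max}-B^\circ\le CH$, and put $\beta=\max\{1,(B_{\max}-B^\circ)/C\}$. Let $E^*$ be the infimum of the grid limits with which a committed scheduler can serve every admissible input. Then
$$\frac12\log\frac H\beta-2\ \le\ \frac{E^*}C\ \le\ \frac12\log\frac H\beta+O\big(1+\psi(\beta)\big).\tag{12}$$
If $\beta\ge\lambda M^4$, the error term is $O(1)$.

Algorithm 2 achieves the upper bound. The lower bound also holds for randomized schedulers. With look-ahead $\tau\le\beta$, it holds with $2$ replaced by $5+\frac12\log(1+\log(H/\beta))$.

*Proof:* See Appendix E.

*Remark:* Since $\lambda\le H$, (12) determines the order of $E^*$ for all durations once $H/\beta$ is large. If $H/\beta\to\infty$ and $\log^+(\lambda/\beta)=o(\log(H/\beta))$, it gives $E^*=(\frac12+o(1))\,C\log(H/\beta)$. Only the capacity in excess of $B^\circ$ enters these bounds.

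*Remark:* For deterministic schedulers, the constant $\frac12$ fails when $\lambda\ge H/3$. We use the adversary of Saha [3], with $S_{\max}=B^\circ=0$. Let $x=\lceil\beta\rceil$ and $k=\lfloor\log_3(H/x)\rfloor$, and begin with a window of length $3^kx$. Release a task of intensity $C$ whose duration is one third of the window. Take the slots assigned to it as the next window, and repeat until $k$ tasks have arrived.

The planner can run each task beside the next window, because one of the two sides has at least a third of the length. The input is thus admissible. The scheduler has load $kC$ on $x$ consecutive slots, so $E_{\max}\ge(k-1)C$. The coefficient of $\log(H/\beta)$ is then at least $1/\log3>0.63$.

## VI. Numerical Examples

The table evaluates (10) for $T_o=256$ and $B^\circ=0$. Each entry is the least battery capacity, as a fraction of $E^\circ T_o$.

| $E_{\max}/E^\circ$ | 1 | 1.5 | 2 | 3 | 4 | 5 |
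|---|---|---|---|---|---|---|
| $S_{\max}=0$ | 1/4 | 1/8 | 1/16 | 1/64 | 1/256 | 0 |
| $S_{\max}=E^\circ$ | 1/2 | 3/8 | 1/4 | 1/8 | 1/16 | 1/32 |

We next compare Algorithm 1 with two alternatives, for $S_{\max}=B^\circ=0$. The average-rate rule spreads each load evenly over its window. Water-filling places it in the least loaded slots.

Let a load of energy $C$ arrive in every slot, with a window that extends to $T_o$. This input is admissible, and both rules spread every load evenly. The $i$th slot from the end receives $C\sum_{n=i}^{T_o}1/n\ge C\ln(T_o/i)$. If $x=\lfloor T_oe^{-E_{\max}/C}\rfloor\ge1$, then (1) forces
$$B_{\max}\ge C\ln(x^x/x!)=C\big(x-O(\log(2x))\big).$$
For large $x$, both rules therefore need at least about $CT_oe^{-E_{\max}/C}$. By Theorem 1, Algorithm 1 serves every admissible input with capacity $CT_o4^{-E_{\max}/C}$ whenever $E_{\max}/C\in\{1,\frac32,\dots,\frac{K+1}2\}$.

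## VII. Conclusion

We have determined how grid capacity and storage trade off when service times are promised on arrival and the inputs are arbitrary. The answer is exact for divisible loads over $2^K$ slots. It has a sharp leading term for non-interruptible tasks of intensity at most $C$ whose durations are not too long relative to the spare storage. In both cases it is attained by a scheduler that ignores the battery.

Our results concern feasibility. They do not cover energy prices, battery wear or the average delay constraint of [1]. The sharp constant for long tasks, and the sharp trade-off when $C$ is unknown, remain open.

## Appendix A: Proof of Proposition 1

We use the usual earliest-deadline argument. In slot $t$, spend the available energy $B_t+E^\circ+S_t$ in the following order. First complete the work due in slot $t$, then refill the battery, and then serve pending work by earliest deadline. Leave any remainder unused.

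Suppose this rule first fails in slot $t$. Let $a-1$ be the last earlier slot that ends with a full battery and no pending work due by $t$. Put $a=0$ if there is none.

The battery is full at the beginning of slot $a$. In slots $a,\dots,t-1$, no energy is left unused or spent on work due after $t$, since either event would contradict the choice of $a$. All work due by $t$ that is pending during $U=[a,t+1)$ has its window in $U$. The failure therefore implies $W[U]>B^\circ+E^\circ|U|+S(U)$, contradicting (3). ∎

## Appendix B: Proof of Proposition 2

We first prove a statement about Algorithm 1 alone, with $C=1$.

**Lemma 3.** Let $J$ be an interval and let $b\in\mathbb R$. Suppose $W[U]\le|U|+b$ for every real interval $U$ with $J\subseteq U\subseteq[0,T_o)$. Then Algorithm 1 satisfies
$$L(J)\le b+\frac k2|J|+2^{-k}T_o\qquad(k\ge0).$$
For $k\ge2$, the same bound holds with $T_o$ replaced by $8H$.

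*Proof:* Let $F_k$ denote the final sets. Let $U_k$ be the connected component of $J\cup F_k$ that contains $J$. Then $[0,T_o)=U_0\supseteq U_1\supseteq\cdots\supseteq J$. Put
$$g_k=|J\setminus F_k|=|U_k\setminus F_k|.$$
Let $N_k$ be the total size of the pieces of level at least $k$ whose windows lie in $U_k$. We need two facts.

*(a) If a piece has level at least $k$ and its window meets $U_k$, then its window lies in $U_k$.* Indeed, that window is a connected subset of $F_k$.

*(b) If a piece has level $k$ and size $\mu$, and its window is not contained in $U_{k+1}$, then it adds length at most $\mu$ to $F_{k+1}\cap U_{k+1}$.*

To prove (b), we may assume that the window meets $U_{k+1}$ and, by symmetry, extends beyond its left end. Since $U_{k+1}$ is a component of a finite union of half-open intervals, the window contains a point $z$ to the left of $U_{k+1}$ that is not in the final $F_{k+1}$. When the piece was placed, $z$ belonged to $G$ and was not selected. The left part selected is an initial segment of $G$, so it lies to the left of $z$. Only the right part can meet $U_{k+1}$.

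Now let $p$ be the total size of the level-$k$ pieces with windows in $U_{k+1}$. Let $q$ be the total size of the other level-$k$ pieces whose windows meet $U_{k+1}$. Only level-$k$ pieces add to $F_{k+1}$, so (b) gives
$$|U_{k+1}|-g_{k+1}\le2p+q.$$
The hypothesis, applied to $U_{k+1}$, gives
$$N_{k+1}+p\le|U_{k+1}|+b.$$
Fact (a) gives
$$N_{k+1}+p+q\le N_k.$$
Adding these three inequalities yields
$$2N_{k+1}\le N_k+g_{k+1}+b.\tag{13}$$

Define $Y_k=N_k-b-\frac12\sum_{i=1}^kg_i$. Since each $g_i\ge0$, (13) implies
$$Y_{k+1}\le\tfrac12(N_k-b)-\tfrac12\sum_{i=1}^kg_i\le\tfrac12Y_k.\tag{14}$$

Layer $i$ puts energy $\frac12(|J|-g_i)$ in $J$. By (a), all layers above the $k$th together put at most $N_k$ in $J$. Hence
$$L(J)\le\tfrac12\sum_{i=1}^k(|J|-g_i)+N_k=b+\frac k2|J|+Y_k.\tag{15}$$
The hypothesis for $U_0$ gives $Y_0\le T_o$. The first claim follows from (14) and (15).

For the second claim, note that $U_2\setminus J\subseteq F_2\subseteq F_1$. The energy placed in $U_2$ is therefore $|U_2|-\frac12(g_1+g_2)+N_2$. It comes from tasks whose windows lie within distance $H$ of $U_2$, so it is at most $|U_2|+2H+b$. Thus $Y_2\le2H$, and (14) gives $Y_k\le2^{-k}\cdot8H$ for $k\ge2$. ∎

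To prove Proposition 2, let $U\supseteq J$ be a real interval, and let $U'$ be the union of the slots contained in $U$. Then $U'\supseteq J$, and (3) gives
$$W[U]=W[U']\le C|U|+B^\circ+S(J)-S_{\max}|J|.$$
Apply Lemma 3 with $b=(B^\circ+S(J)-S_{\max}|J|)/C$, and multiply by $C$. ∎

## Appendix C: Proof of Proposition 3

We construct inputs made of unit-duration tasks of intensity at most $C$, which the planner serves without splitting. We allow the scheduler to split them. Since the conditions of Lemma 1 are linear, a randomized scheduler can be replaced by its expected commitments. We may therefore assume that it is deterministic.

Put $n_k=x$ and $n_i=\tau+2n_{i+1}$ for $i<k$. Then $n_0\le2^k(x+\tau)\le H$. We build nested intervals $J_i$ of length $n_i$, starting with $J_0=[0,n_0)$. Renewable output is zero unless specified otherwise.

*Round $i<k$.* Divide $J_i$ into a prefix $P_i$ of $\tau$ slots, followed by two halves of $n_{i+1}$ slots each. At the first slot of $J_i$, release $n_{i+1}$ tasks of intensity $C$ with window $J_i$. After they are committed, let $J_{i+1}$ be a half with the larger total committed energy. Set $S_t=S_{\max}$ on the other half. The look-ahead covers only $P_i$, so these choices do not affect the commitments already made.

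*Round $k$.* Release, with window $J_k$, $x$ tasks of intensity $E^\circ$ and further tasks of total energy $B^\circ$.

This input is admissible. The planner serves round $i<k$ in the discarded half, where the supply is $C$ per slot. It serves round $k$ from the grid and its full battery.

We claim that, after the commitments of round $i<k$, the energy committed to $P_i$ is at most $Q$. This is trivial for $\tau=0$. For $\tau\ge1$, consider a different continuation. Set $S_t=S_{\max}$ on the right half, release tasks of total energy $B^\circ$ with no allowed delay in the slot following $P_i$, and stop. This input is also admissible, and the scheduler cannot distinguish it during round $i$. Condition (1) on $P_i$ and the following slot proves the claim. For $\tau\ge1$ we also have $Q\ge0$, because an input with energy $B^\circ$ due in a single slot is admissible.

Let $\Lambda_i$ be the energy committed to $J_i$ before round $i$. Then $\Lambda_0=0$ and
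$$\Lambda_{i+1}\ge\tfrac12\big(\Lambda_i+Cn_{i+1}-Q\big).$$
Since $n_i\ge2n_{i+1}$, induction gives $\Lambda_i\ge iCn_i/2-Q$. After round $k$,
$$L(J_k)\ge B^\circ+x(E^\circ+kC/2)-Q,\qquad S(J_k)=0.$$
Both conclusions follow from Lemma 1. ∎

## Appendix D: Proof of Proposition 4

Take $C=1$, and fix an interval $J$ of length $x$. We bound the three kinds of task separately. We use the elementary inequality
$$\int_0^1\min\{a,x/u\}\,du\le x\big(1+\ln^+(a/x)\big).\tag{16}$$

*1) Excess tasks.* We first show that the excess tasks arriving in any interval $A$ have total energy at most $|A|+B^\circ$.

Each such task $j$ would have violated (7) on some interval $U_j\supseteq I_j$. Since $W_j\le\lambda_j\le\min\{\lambda,|U_j|\}$, from then on
$$W^{\rm r}[U_j]\ge|U_j|+\min\{\lambda,|U_j|\}.\tag{17}$$
Among these intervals, let $U$ reach farthest left and $U'$ farthest right. Let $V$ be the smallest interval containing both. Both meet $A$, so $V\setminus(U\cup U')\subseteq A$. Using (17) for $U$ and $U'$, and (7) for their intersection, we obtain
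$$W^{\rm r}[V]\ge W^{\rm r}[U]+W^{\rm r}[U']-W^{\rm r}[U\cap U']\ge|U\cup U'|\ge|V|-|A|.$$
All the excess tasks in question have windows in $V$, and $W[V]\le|V|+B^\circ$ by (3). This proves the claim.

An excess task that runs during $J$ puts at most $W_j\min\{1,x/\lambda_j\}$ there. Those with $\lambda_j\le x/u$ arrive in an interval of length at most $x+\min\{\lambda,x/u\}$. Integrating over $u\in(0,1)$ and using (16), the excess tasks contribute at most
$$B^\circ+x\big(2+\ln^+(\lambda/x)\big).\tag{18}$$

*2) Narrow tasks.* Under a uniform start time, the mean load of task $j$ in any slot is at most
$$\frac{W_j}{\max\{\lambda_j,\,d_j^{\max}+1\}}\le\frac{2W_j}{|I_j|}.$$
Its mean contribution to $J$ is thus at most $W_j\min\{1,2x/|I_j|\}$.

The narrow windows that meet $J$ and have length at most $2x/u$ lie in an interval of length at most $x+4\min\{\ell,x/u\}$. By (7), their tasks have total energy at most three times that length. Integrating over $u$, the total mean contribution is $O\big(x(1+\ln^+(\ell/x))\big)$.

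By (5), rounding at most doubles this amount and adds $a\log(3\ell/a)$ for each copy of the rule that has $a\ge1$ coordinates in $J$. If $x<\ell$, at most four copies are involved, and each adds at most $x\log(3\ell/x)$. If $x\ge\ell$, there are $O(x/\ell)$ copies, and each adds $O(\ell)$. Hence the narrow tasks contribute
$$O\big(x(1+\ln^+(\ell/x))\big).\tag{19}$$

*3) Wide tasks.* Consider $y$ consecutive blocks. If all blocks inside $I_j$ are among them, then $I_j$ lies in their union extended by $\ell$ slots on each side. By (7), these tasks have total energy at most $(y+2)\ell+2\lambda\le(y+3)\ell$.

The block instance of S2 therefore satisfies the hypothesis of Lemma 3 with $b=3$, and its windows have length at most $H/\ell$. Take $k=\max\{2,\lceil\log(H/(\ell y))\rceil\}$. In block units, the energy assigned to $y$ consecutive blocks before rounding is at most
$$3+\frac{ky}2+2^{-k}\frac{8H}\ell\le y\Big[\frac12\log^+\frac H{\ell y}+12\Big].$$

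In the rounding step, $W_j/\ell\le M^{-2}=\eta$, and each copy has $N\le2H/\ell\le2^M$ coordinates. Also $\ln(1+1/M)\ge(\ln2)/M$. For a single block, the additive term in (5) is therefore at most $1$. Each block belongs to at most two copies. Since $M\ge2$ and $\log^+(H/(\ell y))\le M$, the actual energy assigned to $y$ consecutive blocks is at most
$$\ell y\Big[\frac12\log^+\frac H{\ell y}+21\Big].\tag{20}$$

Next consider one block, with assigned energy $w$. A closed row of class $i$ occupies more than $\ell-\lambda$ slots, so it holds energy at least $(\ell-\lambda)\theta^{-i-1}$. Any row of class $i$ adds at most $\theta^{-i}$ to a slot, and each class has at most one open row. By (20), $w/\ell=O(M)$. The load of the wide tasks in any slot is thus at most
$$\frac{\theta w}{\ell-\lambda}+\frac\theta{\theta-1}\le\frac12\log^+\frac H\ell+O(\sqrt M).\tag{21}$$

*4) Combining the bounds.* Suppose first that $x\ge\ell M=\lambda M^3$. The function $z\mapsto z[\frac12\log^+(H/z)+21]$ is increasing. By (20), the blocks contained in $J$ receive at most $x[\frac12\log^+(H/x)+21]$ from wide tasks. Fewer than $2\ell$ slots of $J$ remain, and by (21) they receive $O(\ell M)=O(x)$. The bounds (18) and (19) add $B^\circ+O(x)$. This proves (11) in this case.

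Now suppose that $x<\ell M$. We apply (21) to every slot of $J$, and use
$$\log^+(H/\ell)\le\log^+(H/x)+\log M,\qquad \ln^+(\ell/x)\le\ln^+(\lambda/x)+2\ln M.$$
Together with (18) and (19), this gives
$$L(J)\le B^\circ+x\Big[\tfrac12\log^+(H/x)+O\big(\sqrt M+\log^+(\lambda/x)\big)\Big].$$
Finally, $\log^+(H/x)\ge M-3-3\log M$, so $M=O(1+\log^+(H/x))$. This proves (11). ∎

## Appendix E: Proof of Theorem 2

*Upper bound.* Let $\phi(x)$ be the expression in square brackets in (11), and put
$$\phi_0=\tfrac12\log(H/\beta)+c\,\psi(\beta)\mathbf 1\{\beta<\lambda M^4\}.$$
For $x\ge\beta$, we have $\phi(x)\le\phi_0+c$, because $\psi$ is nonincreasing.

For $x<\beta$, write $x=2^{-y}\beta$. Then $\psi(x)\le\psi(\beta)+1+2y$. If moreover $\beta\ge\lambda M^4$ and $x<\lambda M^3$, then $2^y>M$, so $\psi(\beta)\le\sqrt M\le2^{y/2}$. In every case, therefore,
$$\phi(x)\le\phi_0+a2^{y/2}\le\phi_0+a^2/4+2^y$$
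for an absolute constant $a$.

Choose $E_{\max}=C(\phi_0+\max\{c,a^2/4\})$. For an interval $J$ of length $x\ge\beta$, (11) gives $L(J)-E_{\max}x\le B^\circ\le B_{\max}$. For $x<\beta$ we have $\beta>1$, and
$$L(J)-E_{\max}x\le B^\circ+Cx2^y=B^\circ+C\beta=B_{\max}.$$
Lemma 1 now gives both upper bounds.

*Lower bound.* Note that $B_{\max}-B^\circ\le C\beta$. For $\tau=0$, apply Proposition 3 with $x=\lceil\beta\rceil$ and $k=\lfloor\log(H/x)\rfloor$. Since $k\ge\log(H/\beta)-2$,
$$E_{\max}/C\ge k/2-1\ge\tfrac12\log(H/\beta)-2.$$

For $1\le\tau\le\beta$, put $m=1+\log(H/\beta)$ and $x=\lceil\beta m\rceil$, so that $x+\tau\le3\beta m$. If $3\beta m>H$, the claimed lower bound is negative and there is nothing to prove. Otherwise take $k=\lfloor\log(H/(3\beta m))\rfloor$. Inequality (9) gives
$$(x+\tau+1)E_{\max}\ge xkC/2-2C\beta.$$
Since $\tau+1\le2x/m$, $\beta\le x$ and $k\le m$, it follows that
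$$\frac{E_{\max}}C\ge\frac k2\Big(1-\frac2m\Big)-2\ge\frac k2-3\ge\frac12\log\frac H\beta-\frac12\log m-5.\qquad∎$$
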